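# An Interpolation-Based Proof of Exploitability Transfer for Public Belief State Search

Claude

*Autonomous unpublished manuscript*

## Abstract

*Exploitability transfer* is the guarantee that, under a regularized objective, a nearly optimal policy for the public belief game yields a nearly optimal policy for the underlying imperfect-information game. Mohammadpour et al. [2026] establish it both in the limit and with a square-root rate. Their proofs rest on an earlier correspondence theorem and on an analysis of values and policies as functions of the belief. We give a short, self-contained proof of both results. It freezes the policy one time step at a time and compares the equilibria of consecutive frozen games. The argument needs no Lipschitz assumption on the equilibrium policy, and it replaces a factor exponential in the horizon by a polynomial one.

## 1 Introduction

An imperfect-information game becomes fully observable if the players announce their decision rules as they go, since everyone can then compute the same posterior over histories. This public belief game is convenient for search. In adversarial settings, however, its solutions can be highly exploitable once the announcements are removed.

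Regularization repairs the defect. Sokota et al. [2023] proved this for exact equilibria. Mohammadpour et al. [2026] extended it to approximate equilibria, first qualitatively (their Theorem 3.1) and then with a rate (their Theorem 3.2). Their proofs have four substantial ingredients:

1. The correspondence theorem and a value-equivalence result, both imported from Sokota et al. [2023].
2. A backward induction over belief space showing that public exploitability is continuous.
3. A curvature analysis of the equilibrium action-value function of the public game.
4. A recursion for belief drift, which assumes that the equilibrium policy is Lipschitz in the belief.

We prove both theorems without these ingredients. Force both players to follow the evaluated policy for the first $t$ steps, and solve the game that remains. As $t$ grows, the solution moves from an equilibrium to the evaluated policy itself. Public exploitability confines the values of all these games to a short interval, and consecutive games differ only in one player's options. Together these two facts keep consecutive solutions close.

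The whole proof uses one proposition and two elementary lemmas, and it imports no result from either paper.

## 2 Background and Notation

We work in the model of Mohammadpour et al. [2026], writing $T$ for the horizon. All norms are $\ell_1$ norms.

### 2.1 Adversarial Finite-Horizon Sequential Games

The game is finite and starts from a random history. At each depth $t=0,\dots,T-1$, player $t \bmod 2$ acts, and a fixed transition law extends the history. A history determines all earlier histories and actions. Player $i$ sees an information state $h_i$, which records the public history and that player's own observations and actions. Only histories reachable under some policy are included. Early endings are padded with single-action steps, which do not count as decisions.

A joint policy $\sigma=(\sigma_0,\sigma_1)$ assigns an action distribution to each information state of the acting player. We write $\sigma(h)$ for the distribution used at history $h$, and $z_\sigma(\cdot)$ for reach probabilities. The *law of play* $P_\sigma$ is the distribution of the terminal history. A joint policy has *full support* if it reaches every decision information state with positive probability.

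Player 0 maximizes, and player 1 minimizes,

$$\mathfrak J(\sigma)=\mathbb E_\sigma\sum_{t<T}\mathfrak R\big(H^t,A^t,\sigma(H^t)\big),$$

where $\mathfrak R$ is continuous in its last argument. Exploitability is

$$\mathrm{expl}_{\rm orig}(\pi)=\tfrac12\Big[\sup_{\beta_0}\mathfrak J(\beta_0,\pi_1)-\inf_{\beta_1}\mathfrak J(\pi_0,\beta_1)\Big].$$

### 2.2 The Public Belief Alternating Markov Game

A *public belief state* (PBS) is a public history together with a distribution over the histories consistent with it. PBSs are the states of the public belief alternating Markov game (PuB-AMG). In that game, the acting player announces a *decision rule*, which gives an action distribution for each of their information states at the current public history. The next PBS follows by Bayes' rule.

A PuB-AMG policy maps PBSs deterministically to decision rules. A joint policy $\tilde\pi$ therefore attaches one PBS and one rule to each public history it reaches. We say that $\tilde\pi$ *induces* an original-game joint policy $\pi$ if $\pi$ uses those rules at those public histories. The payoff of $\tilde\pi$ is then $\tilde{\mathfrak J}(\tilde\pi)=\mathfrak J(\pi)$. Under full support the induced policy is unique and is written $\Pi^\downarrow(\tilde\pi)$. Public exploitability is

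$$\mathrm{expl}_{\rm pub}(\tilde\pi)=\tfrac12\big(\overline V-\underline V\big),\qquad \overline V=\sup_{\tilde\beta_0}\tilde{\mathfrak J}(\tilde\beta_0,\tilde\pi_1),\qquad \underline V=\inf_{\tilde\beta_1}\tilde{\mathfrak J}(\tilde\pi_0,\tilde\beta_1).$$

### 2.3 Uniqueness-Guaranteeing Objectives

A *subgame* is the original game started from a PBS. The objective is *uniqueness guaranteeing* (UG) if each subgame has an equilibrium, unique on its reachable information states. In particular, all equilibria of a subgame have the same law of play. As in both source theorems, the objective is assumed UG throughout.

## 3 Convergence of Exploitability

Fix a joint policy $\pi$. For $0\le t\le T$, let $\Sigma_i^t$ be the set of player $i$'s policies that agree with $\pi_i$ at all depths below $t$. The *frozen game* $G_t$ is the original game restricted to $\Sigma_0^t\times\Sigma_1^t$.

The payoff of $G_t$ is a constant plus a positively weighted sum of subgame payoffs, one for each depth-$t$ public history that $\pi$ reaches. These subgames share no information states, so a joint policy is an equilibrium of $G_t$ exactly when it is an equilibrium of each of them. Hence $G_t$ has an equilibrium, and all its equilibria have the same law of play.

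Choose an equilibrium $\sigma^t$ of $G_t$, and let $W_t=W_t(\pi)$ be its payoff. Then $\sigma^0$ is an arbitrary equilibrium of the original game, and $\sigma^T=\pi$. Between $\sigma^t$ and $\sigma^{t+1}$ we place the joint policy

$$\tau^t=\begin{cases}(\sigma_0^{t+1},\,\sigma_1^{t})&\text{if player 0 acts at depth }t,\\ (\sigma_0^{t},\,\sigma_1^{t+1})&\text{if player 1 acts at depth }t.\end{cases}$$

Both theorems come from the following proposition, proved in Appendix A.

**Proposition 1 (Interpolation).**

*(a) If $\tilde\pi$ induces $\pi$, then every $W_t$ lies in $[\underline V,\overline V]$. Hence $|W_t-W_{t+1}|\le2\,\mathrm{expl}_{\rm pub}(\tilde\pi)$.*

*(b) The policy $\tau^t$ is a unilateral deviation from $\sigma^t$ in $G_t$, and from $\sigma^{t+1}$ in $G_{t+1}$. Its payoff lies between $W_t$ and $W_{t+1}$.*

*(c) If $W_0=\dots=W_T$ and $\pi$ has full support, then $\pi$ is the unique equilibrium of the original game.*

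*Proof sketch.* A player who announces the rules of $\sigma^t$ keeps the opponent on $\pi$ until depth $t$, and so secures $W_t$. Freezing one more step restricts only the acting player, which gives (b). When the values agree, $\tau^t$ is an equilibrium of both games, so the law of play never changes. □

The next result is Theorem 3.1 of Mohammadpour et al. [2026], without their assumption that each $\tilde\pi_n$ is continuous. It is proved in Appendix B.1.

**Theorem 1 (Exploitability Convergence).** *Suppose PuB-AMG joint policies $\tilde\pi_n$ converge uniformly to a continuous joint policy $\tilde\pi^*$ with full support. Then $\Pi^\downarrow(\tilde\pi_n)$ is defined for all large $n$. If $\mathrm{expl}_{\rm pub}(\tilde\pi_n)\to0$, then $\mathrm{expl}_{\rm orig}(\Pi^\downarrow(\tilde\pi_n))\to0$.*

*Proof sketch.* The induced policies converge. By (a), the frozen values of their limit are all equal, so by (c) the limit is an equilibrium. □

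For the rate, let $\tilde\pi$ be a PuB-AMG joint policy and $\tilde\pi^*$ a PuB-AMG equilibrium, both with full support. Put $\pi=\Pi^\downarrow(\tilde\pi)$ and $\pi^*=\Pi^\downarrow(\tilde\pi^*)$. We keep three further assumptions from Appendix C.1 of the source paper.

- **Payoff regularity.** We have $|\mathfrak R|\le R_{\max}$, and for all $h$ and $a$,
$$|\mathfrak R(h,a,\pi(h))-\mathfrak R(h,a,\pi^*(h))|\le L_R\|\pi(h)-\pi^*(h)\|.$$
- **Reach under opponent deviations.** For each decision information state $h_i$ and each opponent policy $\beta_{-i}$,
$$z_{(\pi_i,\beta_{-i})}(h_i)\le\overline{\mathcal C}\,z_\pi(h_i).$$
- **Reward curvature.** Let $r_h(p)=\sum_a p(a)\mathfrak R(h,a,p)$. For some $\mu>0$, wherever player 0 acts,
$$r_h(\lambda p+(1-\lambda)q)\ge\lambda r_h(p)+(1-\lambda)r_h(q)+\tfrac\mu2\lambda(1-\lambda)\|p-q\|^2\tag{1}$$
for all action distributions $p,q$ and all $\lambda\in[0,1]$. Wherever player 1 acts, the same holds for $-r_h$.

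**Theorem 2 (Quantitative Exploitability Transfer).** *Under these assumptions,*

$$\mathrm{expl}_{\rm orig}\big(\Pi^\downarrow(\tilde\pi)\big)\le\frac{8\,T^{5/2}\,(L_R+TR_{\max})\,\overline{\mathcal C}}{\sqrt\mu}\,\sqrt{\mathrm{expl}_{\rm pub}(\tilde\pi)}.$$

*Proof sketch.* By curvature, a unilateral deviation from equilibrium that costs $\delta$ moves the law of play by $O(\sqrt\delta)$. Proposition 1 joins $\pi^*$ to $\pi$ by $2T$ such links, each with $\delta\le2\,\mathrm{expl}_{\rm pub}(\tilde\pi)$. The triangle inequality and a payoff comparison finish the argument. Appendix B.2 gives the full proof. □

**Comparison with the original statement** Theorem 2 implies Theorem 3.2 of Mohammadpour et al. [2026], which also assumes that $\tilde\pi^*$ is subgame perfect and $L$-Lipschitz between the beliefs generated by $\tilde\pi$ and $\tilde\pi^*$. Their constant has $T(1+2L)^{T-1}$ where ours has $8T^{5/2}$. Theirs can be smaller when $L$ or $T$ is small, while ours does not depend on $L$.

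## 4 Related Work

The closest work is Mohammadpour et al. [2026], whose proofs are the only earlier ones we know. We reuse, and reprove, several of their elementary steps. Following the evaluated policy up to a given depth and then deviating is a device from their Lemma C.2. Mixing policies to exploit curvature appears in their Lemma C.6 and goes back to Kuhn [1953], von Stengel [1996] and Hoda et al. [2010]. The first inequality of our Lemma 1 and our final payoff comparison correspond to their Lemmas C.3 and C.4 and Theorem C.5. These are simulation bounds in the style of Ross et al. [2011].

Sokota et al. [2023] prove exact correspondence by a forward induction that invokes uniqueness in subgames. Proposition 1(c) is a form of that induction, arranged to depend only on the numbers $W_t$.

Games with a fixed policy prefix are standard in dynamic programming for zero-sum games [Wiggers et al., 2016, Delage et al., 2022]. Pairing components of two saddle points is the classical interchangeability argument, and its strongly convex version is used in stability analysis [Zhang et al., 2020]. Our contribution is to chain this comparison along the frozen games, measuring distance between laws of play. The errors then add, and no analysis of belief drift is needed.

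## 5 Conclusion and Future Work

Public exploitability bounds the spread of the frozen values, and regularization turns nearby values into nearby solutions. These two facts give both transfer theorems. Appendix C draws two further consequences, including a linear rate for the minimax-KL objective. We have not optimized the exponent $5/2$, and the best dependence on the horizon remains to be determined.

## A Interpolation Results

*Proof of Proposition 1.* (a) Let player 0 face $\tilde\pi_1$ in the PuB-AMG and announce the rules of $\sigma_0^t$, whatever the belief. Below depth $t$ these are the rules of $\pi_0$. By induction on depth, the public histories reached below depth $t$, their PBSs, and player 1's announcements there are the same as under $\tilde\pi$. This pair of policies therefore induces some $(\sigma_0^t,\beta_1)$ with $\beta_1\in\Sigma_1^t$, where $\beta_1$ copies $\pi_1$ at unreached public histories. Hence

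$$\overline V\ge\mathfrak J(\sigma_0^t,\beta_1)\ge W_t.$$

Exchanging the players gives $\underline V\le W_t$.

(b) By symmetry, suppose player 0 acts at depth $t$. Then $\Sigma_0^{t+1}\subseteq\Sigma_0^t$ and $\Sigma_1^{t+1}=\Sigma_1^t$, so $\tau^t=(\sigma_0^{t+1},\sigma_1^t)$ is allowed in both games. It is a deviation by player 0 from $\sigma^t$ and by player 1 from $\sigma^{t+1}$. Neither deviation can be profitable, so $W_{t+1}\le\mathfrak J(\tau^t)\le W_t$.

(c) Call the common value $W$, and again suppose player 0 acts at depth $t$. The policy $\sigma_0^{t+1}$ secures at least $W$ against $\Sigma_1^{t+1}=\Sigma_1^t$. The policy $\sigma_1^t$ concedes at most $W$ against $\Sigma_0^t\supseteq\Sigma_0^{t+1}$. So $\tau^t$ is an equilibrium of both $G_t$ and $G_{t+1}$, which gives $P_{\sigma^t}=P_{\tau^t}=P_{\sigma^{t+1}}$.

It follows that $P_{\sigma^0}=P_\pi$. A law of play determines the policy at every information state it reaches, so full support gives $\sigma^0=\pi$. Since $\sigma^0$ was an arbitrary equilibrium, the claim follows. □

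## B Exploitability Results

### B.1 Exploitability Convergence

*Proof of Theorem 1.* Let $\pi_n$ be induced by $\tilde\pi_n$, and let $\pi^*=\Pi^\downarrow(\tilde\pi^*)$. Suppose $\pi_n\to\pi^*$ at all depths below $t$. Then the reach probabilities at depth $t$ converge. Each decision public history at that depth has positive limiting probability, so its PBS $s_n$ under $\tilde\pi_n$ is eventually defined and tends to its PBS $s$ under $\tilde\pi^*$. Uniform convergence and continuity of $\tilde\pi^*$ give $\tilde\pi_n(s_n)\to\tilde\pi^*(s)$. By induction, $\pi_n\to\pi^*$ at every depth. In particular, $\pi_n$ eventually has full support.

The payoff $\mathfrak J$ is uniformly continuous on the compact set of original-game joint policies. Hence $\mathrm{expl}_{\rm orig}$ is continuous. So is $W_t(\cdot)$, which is a max-min of $\mathfrak J$ over the choices at depths $t$ and later.

If $\mathrm{expl}_{\rm pub}(\tilde\pi_n)\to0$, passing to the limit in Proposition 1(a) gives $W_0(\pi^*)=\dots=W_T(\pi^*)$. By Proposition 1(c), $\pi^*$ is an equilibrium. Thus $\mathrm{expl}_{\rm orig}(\pi_n)\to\mathrm{expl}_{\rm orig}(\pi^*)=0$. □

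### B.2 Quantitative Exploitability Transfer

We state two estimates, deduce the theorem, and then prove the estimates. With the sum taken over nonterminal histories, define

$$d(\sigma,\tau)=\sum_h z_\sigma(h)\,\|\sigma(h)-\tau(h)\|.$$

**Lemma 1 (Policies and laws of play).** *All joint policies $\sigma,\tau$ satisfy*
$$\|P_\sigma-P_\tau\|\le d(\sigma,\tau)\le2T\,\|P_\sigma-P_\tau\|.$$

**Lemma 2 (Cost of a deviation).** *Assume reward curvature. If $\sigma$ is an equilibrium of a frozen game and $\tau$ is a unilateral deviation from it in that game, then*
$$\|P_\sigma-P_\tau\|^2\le\frac{8T}{\mu}\,\big|\mathfrak J(\sigma)-\mathfrak J(\tau)\big|.$$

#### B.2.1 The proof in two steps

*Proof of Theorem 2.* Write $\epsilon=\mathrm{expl}_{\rm pub}(\tilde\pi)$ and $K=L_R+TR_{\max}$.

*Step 1: from public exploitability to the law of play.* Consider the chain

$$\sigma^0,\ \tau^0,\ \sigma^1,\ \tau^1,\ \dots,\ \tau^{T-1},\ \sigma^T=\pi.$$

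By Proposition 1(a) and (b), each of its $2T$ links joins an equilibrium of a frozen game to a unilateral deviation, and changes the payoff by at most $2\epsilon$. Lemma 2 and the triangle inequality give

$$\|P_\pi-P_{\sigma^0}\|\le2T\sqrt{16T\epsilon/\mu}=8T^{3/2}\sqrt{\epsilon/\mu}.\tag{2}$$

*Step 2: from the law of play to exploitability.* Proposition 1(a) and (c), applied to $\tilde\pi^*$, show that $\pi^*$ is the unique equilibrium of the original game. So $\pi^*=\sigma^0$ and $\mathrm{expl}_{\rm orig}(\pi^*)=0$.

Fix a player $i$ and an opponent policy $\beta_{-i}$, and put $\sigma=(\pi_i,\beta_{-i})$ and $\tau=(\pi_i^*,\beta_{-i})$. Pass from $\mathfrak J(\sigma)$ to $\mathfrak J(\tau)$ by changing first the rewards and then the law of play. Payoff regularity, Lemma 1 and the reach assumption give, in that order,

$$\begin{aligned}|\mathfrak J(\sigma)-\mathfrak J(\tau)|&\le L_R\,d(\sigma,\tau)+TR_{\max}\|P_\sigma-P_\tau\|\\&\le K\,d(\sigma,\tau)\\&\le K\overline{\mathcal C}\sum_{h_i}z_\pi(h_i)\|\pi_i(h_i)-\pi_i^*(h_i)\|.\end{aligned}$$

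The last bound does not depend on $\beta_{-i}$, so it also bounds the change in the opponent's best-response value. Adding over the two players yields

$$2\,\mathrm{expl}_{\rm orig}(\pi)\le K\overline{\mathcal C}\,d(\pi,\pi^*).\tag{3}$$

By Lemma 1 and (2), $d(\pi,\pi^*)\le16T^{5/2}\sqrt{\epsilon/\mu}$, which proves the theorem. □

#### B.2.2 The two estimates

*Proof of Lemma 1.* With sums over histories of depth $t$, let

$$M_t=\sum_h|z_\sigma(h)-z_\tau(h)|,\qquad D_t=\sum_h z_\sigma(h)\|\sigma(h)-\tau(h)\|.$$

A history determines its predecessor and last action, and both policies face the same transition law. Hence $M_{t+1}=\sum_h\|z_\sigma(h)\sigma(h)-z_\tau(h)\tau(h)\|$. Applying the triangle inequality in both directions to

$$z_\sigma\sigma-z_\tau\tau=z_\sigma(\sigma-\tau)+(z_\sigma-z_\tau)\tau$$

gives

$$M_{t+1}-M_t\le D_t\le M_{t+1}+M_t.$$

We have $M_0=0$. Also $M_t\le M_T=\|P_\sigma-P_\tau\|$, because taking marginals cannot increase $\ell_1$ distance. Summing over $t<T$ proves both inequalities. □

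*Proof of Lemma 2.* By symmetry, suppose player 0 deviates. We construct the policy $m$ that simulates a fair coin toss between $\sigma$ and $\tau$.

Let $x_\sigma(h_0)$ be the product of player 0's own action probabilities on the way to $h_0$, which is well defined by perfect recall. At each $h_0$, set $\lambda=x_\sigma/(x_\sigma+x_\tau)$, with $\lambda=1$ if the denominator vanishes. Define

$$m_0(h_0)=\lambda\,\sigma_0(h_0)+(1-\lambda)\,\tau_0(h_0),\qquad m_1=\sigma_1=\tau_1.$$

The policy $m$ is allowed in the frozen game, so $\mathfrak J(m)\le\mathfrak J(\sigma)$. Induction along player 0's actions gives $2x_m=x_\sigma+x_\tau$. The other factors in a reach probability are common to the three policies. Thus $2z_m=z_\sigma+z_\tau$ at every history, and $z_\sigma=2\lambda z_m$ wherever player 0 acts.

At a history $h$ where player 0 acts, apply (1) with $p=\sigma(h)$ and $q=\tau(h)$, and multiply by $2z_m(h)$. Since $(1-\lambda)\|p-q\|^2\ge\|p-m(h)\|^2$, we obtain

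$$2z_m(h)\,r_h(m(h))\ge z_\sigma(h)\,r_h(\sigma(h))+z_\tau(h)\,r_h(\tau(h))+\tfrac\mu2 z_\sigma(h)\|\sigma(h)-m(h)\|^2.$$

Where player 1 acts, this holds with equality because the three action distributions coincide. Summing over nonterminal histories, and using Cauchy–Schwarz with $\sum_h z_\sigma(h)=T$, gives

$$\mathfrak J(\sigma)-\mathfrak J(\tau)\ge2\mathfrak J(m)-\mathfrak J(\sigma)-\mathfrak J(\tau)\ge\frac{\mu}{2T}\,d(\sigma,m)^2.$$

Finally, Lemma 1 gives $d(\sigma,m)\ge\|P_\sigma-P_m\|=\frac12\|P_\sigma-P_\tau\|$. □

## C Extensions

The proofs of Theorems 1 and 2 are complete and do not use this appendix.

### C.1 KL specialization

The minimax-KL objective has $\mathfrak R(h,a,p)=\mathcal R(h,a)\mp\alpha\,\mathrm{KL}(p\|u)$. Here $\mathcal R$ is the game's reward, $\alpha>0$, $u$ is uniform on the legal actions, and the minus sign applies where player 0 acts. This objective is UG [Perolat et al., 2021; see Sokota et al., 2023, Theorem 5.12]. By Pinsker's inequality, it has reward curvature $\mu=\alpha$.

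**Corollary 1 (Linear transfer).** *For the minimax-KL objective, there is a constant $C$, depending only on the game and $\alpha$, such that the regularized exploitabilities satisfy $\mathrm{expl}_{\rm orig}(\pi)\le C\,\mathrm{expl}_{\rm pub}(\tilde\pi)$ whenever $\tilde\pi$ induces $\pi$.*

*Proof.* The equilibrium $\sigma^0$ uses every action at every information state $h_i$ it reaches. Otherwise, moving a small mass $\delta$ to an unused action would gain $\alpha z_{\sigma^0}(h_i)\,\delta\log(1/\delta)+O(\delta)>0$. By induction on depth, $\sigma^0$ reaches every history and is interior. Inequality (2) used only UG and curvature, so Lemma 1 applied to $d(\sigma^0,\pi)$ gives

$$\max_h\|\pi(h)-\sigma^0(h)\|^2=O\big(\mathrm{expl}_{\rm pub}(\tilde\pi)\big).$$

Against an interior opponent, backward induction computes a best-response value through steps of the form

$$\max_p\{\langle p,q\rangle-\alpha c\,\mathrm{KL}(p\|u)\}=\alpha c\log\sum_a u_a e^{q_a/(\alpha c)}.$$

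Here $c>0$ is the chance-and-opponent reach of the information state, and $q$ collects the correspondingly weighted rewards and continuation values. By induction, both are smooth in the opponent's policy. So $\mathrm{expl}_{\rm orig}$ is smooth near $\sigma^0$, where it attains its minimum of zero. By Taylor's theorem and global boundedness, it is $O(\max_h\|\pi(h)-\sigma^0(h)\|^2)$. □

### C.2 Quadratic growth in place of curvature

Mohammadpour et al. [2026] remark that, given their two additional assumptions on $\tilde\pi^*$, reward curvature can be relaxed to a growth condition. For completeness, we recover this variant from Proposition 1 and their drift recursion.

Let $\tilde\pi^*$ be subgame perfect, with continuation value $V^*$. Let $Q^*(s,\tilde a)$ be the value of announcing $\tilde a$ at $s$ and then following $\tilde\pi^*$. At each decision public history, let $s$ and $s_*$ be the PBSs under $\tilde\pi$ and $\tilde\pi^*$, and put $e(h)=\|\tilde\pi(s)(h)-\tilde\pi^*(s)(h)\|$. In place of (1), assume

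$$|V^*(s)-Q^*(s,\tilde\pi(s))|\ge\tfrac{\mu_Q}2\,\mathbb E_{h\sim s}\,e(h)^2,\qquad\|\tilde\pi^*(s)(h)-\tilde\pi^*(s_*)(h)\|\le L\|s-s_*\|.$$

Proposition 1(a), applied within a subgame, shows that $V^*$ is that subgame's value. Hence $W_t-W_{t+1}$ is the mean under $\pi$ of $V^*(s)-Q^*(s,\tilde\pi(s))$ at depth $t$. These terms share a sign, so Proposition 1(a) and Jensen's inequality give $\mathbb E_\pi\, e(H^t)\le2\sqrt{\epsilon/\mu_Q}$.

If the public history has probabilities $z$ and $z_*$ under $\pi$ and $\pi^*$, then

$$z\|s-s_*\|\le\|zs-z_*s_*\|+|z-z_*|\le2\|zs-z_*s_*\|.$$

With $M_t$ and $D_t$ as in the proof of Lemma 1, taken for the pair $(\pi,\pi^*)$, it follows that

$$D_t\le2\sqrt{\epsilon/\mu_Q}+2LM_t,\qquad M_t\le\sum_{k<t}D_k.$$

Induction gives $D_t\le2(1+2L)^t\sqrt{\epsilon/\mu_Q}$. Inequality (3) did not use curvature, and it now yields their bound

$$\mathrm{expl}_{\rm orig}(\pi)\le(L_R+TR_{\max})\,\overline{\mathcal C}\,T(1+2L)^{T-1}\sqrt{\epsilon/\mu_Q}.$$
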